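# A Covering Law for Uniting Heavy Ball Algorithms: The Trade-off Between Modes and Switches

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how much a supervisor can gain by switching among $m$ continuous-time heavy ball algorithms with given friction and gravity parameters. The objective is convex, the dimension is arbitrary, and gravity is at most one. The ball starts at rest, within distance $R$ of a minimizer and with optimality gap at most $\Delta$. The supervisor has time $T\ge R/\sqrt\Delta$ and $N\ge m$ jumps, each of which may change the mode and reset the velocity. Each mode is assigned an explicit interval of scales. For fixed $N$, the best worst-case gap is of order $\Delta e^{-\mu}$, where $\mu$ is the logarithmic length covered by these intervals. The further gain from $N$ jumps is exponential in $N$, down to an explicit floor. The lower bound holds on one smooth objective for all switching signals within the budget, so it applies to supervisors that know the objective. For modes tuned to $(R,\Delta,T)$, the smallest budget $N\ge m$ that gives the accelerated rate $O(R^2/T^2)$ is of order $m+2^{-m}\log(\Delta T^2/R^2)$. In particular, two heavy balls give the rate $T^{-3/2}$ with boundedly many switches, and need $\Theta(\log T)$ switches to give $T^{-2}$.**

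## I. Introduction

We study the minimization of a convex function $L:\mathbb R^n\to\mathbb R$ by the *heavy ball method* [2], [3],

$$\dot z_1=z_2,\qquad \dot z_2=-\lambda z_2-\gamma\nabla L(z_1),\tag{1}$$

with friction $\lambda>0$ and gravity $\gamma>0$. Large friction makes the ball creep, and small friction makes it overshoot. In [1], Hustig-Schultz and Sanfelice unite two copies of (1) through a supervisor that switches on energy levels. They give asymptotic stability and robustness results, and report large speedups in scalar simulations. This raises a quantitative question. Given a collection of heavy balls, what can the best supervisor guarantee, and can more switches make up for fewer balls?

With constant parameters, the classical guarantee on convex functions is of order $1/T$; see [4] for discrete time. In [5], the rate $1/T^2$ is obtained with the continuously varying friction $3/t$, and in [6], Nesterov's method is united with a local heavy ball. Velocity resets and switched damping are studied with hybrid tools in [7], [8]. In [9], the rate $1/T^2$ is reached by frictionless motion with logarithmically many restarts from averaged positions. Lower bounds for discrete-time schedules fixed in advance are proved in [10] for gradient descent and in [11] for the heavy ball. There the hard function is built from the schedule, so feedback is not covered. To our knowledge, no earlier result gives the worst-case performance of a prescribed collection of heavy balls, or a lower bound on how often a feedback supervisor must switch among them.

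This paper makes two contributions. The first is a *covering law*. To a mode $(\lambda,\gamma)$ we assign the interval $[\gamma/\lambda^2,\gamma T/\lambda]$, and $\mu$ denotes the logarithmic length that the $m$ intervals cover above $R^2/\Delta$. For starts at rest, gravities at most one, and $N\ge m$ jumps, the best gap that can be guaranteed at time $T$ in all dimensions lies between

$$\max\Big\{C^{-N}\Delta e^{-\mu},\ \frac{R^2}{CS}\Big\}\quad\text{and}\quad (Cm)^m\max\Big\{\big(\tfrac34\big)^{N}\Delta e^{-\mu},\ \frac{R^2}{S}\Big\}.$$

Here $C$ is universal and $S$ is explicit (Theorems 3.4 and 4.3). The second contribution is the trade-off between modes and jumps for the best choice of modes, with constants independent of $m$ (Theorem 5.3). Each added mode halves the logarithmic term in the number of jumps needed for acceleration.

The lower bound uses chains of one-sided Huber functions, an architecture introduced in [10] and adapted to momentum in [11]. The new ingredient is that a prestretched chain with geometric slopes passes its energy along with only a bounded total loss between jumps, at all scales that no mode covers. Such a chain need not be fitted to the jump times.

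Section II fixes notation. Section III gives the model and the supervisor, Section IV proves the lower bound, and Section V optimizes over the modes.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and $|y|_\Omega$ is the distance from $y$ to a set $\Omega$. The set of minimizers of $L$ is $\mathcal A_1$, and $\widetilde L:=L-\min L$ is the *gap*. The letter $C$ denotes universal constants, which may differ between occurrences.

### B. Preliminaries on Switched Heavy Balls

A *bank* is a set of $m$ *modes* $(\lambda_q,\gamma_q)$ with $\lambda_q>0$ and $\gamma_q\in(0,1]$. The bound on gravity fixes the unit of time. A *schedule* consists of an initial mode and finitely many *jumps*. Between jumps the state follows (1) in the current mode. A jump selects a mode and replaces $z_2$ by $\theta z_2$ for some $\theta\in[0,1]$. We call it a *switch* if $\theta=1$ and a *reset* if $\theta=0$.

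Every solution with finitely many jumps of a hybrid closed loop [12] built from these operations follows some schedule. A bound valid for all schedules on one objective is therefore valid for all such supervisors, whatever they measure or know.

Fix a schedule. Let a scalar $y$ start at rest, obey $\ddot y+\lambda\dot y=\gamma f(t)$, and undergo the same velocity jumps. Then

$$y(t)=y(0)+\int_0^tK(t,s)f(s)\,ds,\qquad K(t,s):=\gamma(s)\int_s^t\Phi(\tau,s)\,d\tau,\tag{2}$$

where $\Phi(\tau,s)$ is $\exp(-\int_s^\tau\lambda)$ times the factors $\theta$ applied in $(s,\tau]$. Thus $0\le K(t,s)\le t-s$, and $K$ is nondecreasing in $t$. Define

$$Z(s,t):=\int_s^tK(t,\tau)\,d\tau,\qquad X(t):=Z(0,t).$$

The function $X$ is the distance traveled on a unit slope. It is increasing, and $Z(s,t)\le X(t)\le t^2/2$. If mode $q$ is used on $(s,t)$ with no jump, then $Z(s,t)=Z_q(t-s)$, where $Z_q(w):=\gamma_q\lambda_q^{-2}(\lambda_qw-1+e^{-\lambda_qw})$. This function is increasing and satisfies the elementary bounds

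$$\frac{\gamma_qw^2}{2+\lambda_qw}\le Z_q(w)\le\min\Big\{\frac{\gamma_qw^2}{2},\ \frac{\gamma_qw}{\lambda_q}\Big\}.\tag{3}$$

## III. Hybrid Uniting Framework for a Bank of Heavy Balls

### A. Motivation and Problem Statement

In one dimension, a supervisor can let the ball fall and stop it near the bottom. Indeed, the slope is at least $\varepsilon/R$ until the gap reaches $\varepsilon$. By (3), the mode $(1/T,1)$ therefore reaches the gap $3R^2/T^2$ by time $T$. In higher dimensions, different directions reach the bottom at different times, and one well-timed jump no longer suffices.

**Problem ($\star$):** Given a bank, a horizon $T$, and a budget of $N$ jumps, find the smallest gap that a supervisor can guarantee on convex objectives of arbitrary dimension. Then find the best bank with $m$ modes. $\square$

### B. Modeling

Throughout, $R,\Delta,T>0$ are given, and

$$x_0:=R^2/\Delta,\qquad u:=\Delta T^2/R^2\ge1.$$

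*Assumption 3.1: (Admissible problems)*

(A1) $L:\mathbb R^n\to\mathbb R$ is convex, $\nabla L$ is locally Lipschitz, and $\mathcal A_1$ is nonempty and compact;

(A2) $z_2(0)=0$, $|z_1(0)|_{\mathcal A_1}\le R$, and $\widetilde L(z_1(0))\le\Delta$.

For each mode, let

$$a_q:=\gamma_q/\lambda_q^2,\qquad A_q:=\gamma_qT/\lambda_q,\qquad J_q:=[a_q,A_q].$$

The interval $J_q$ is empty when $\lambda_qT<1$. The *cover* $\mu$ and the *reach* $S$ of the bank are

$$\mu:=\int_{[x_0,\infty)\cap\bigcup_qJ_q}\frac{dx}{x},\qquad S:=\max\Big\{x_0,\ \max_q\min\{\gamma_qT^2,A_q\}\Big\}.\tag{4}$$

Note that $S\le T^2$ and $\Delta e^{-\mu}\ge R^2/S$.

To interpret $J_q$, call $d/b$ the scale of a ramp with length $d$ and slope $b$. If the scale is far below $a_q$, mode $q$ crosses the ramp before friction acts, and the energy survives. If it is above $A_q$, the mode cannot cross the ramp in time $T$.

### C. Uniting Optimization Algorithm for a Given Bank

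Let $z^*$ be the minimizer nearest to $z_1(0)$, let $e:=z_1-z^*$, and define

$$V_q:=\widetilde L(z_1)+\frac{|z_2|^2}{2\gamma_q},\qquad W_q:=\Big|e+\frac{z_2}{\lambda_q}\Big|^2+\frac{\frac12|z_2|^2+3\gamma_q\widetilde L(z_1)}{\lambda_q^2}.$$

The first is the energy used in [1], divided by $\gamma_q$. The second is a Lyapunov function of a standard type; compare [4], [5].

*Lemma 3.2: (Dissipation in one mode) Under (A1), $|e|^2\le3W_q$. During flow in mode $q$, $\dot V_q=-\lambda_q|z_2|^2/\gamma_q$ and $\dot W_q\le-2\gamma_qV_q/\lambda_q$.*

*Proof:* The first claim is the Cauchy–Schwarz inequality applied to $e=(e+z_2/\lambda_q)-z_2/\lambda_q$. Differentiation gives the formula for $\dot V_q$ and

$$\dot W_q=-\frac{2\gamma_q}{\lambda_q}\langle\nabla L(z_1),e\rangle-\frac{|z_2|^2}{\lambda_q}.$$

Convexity gives $\langle\nabla L(z_1),e\rangle\ge\widetilde L(z_1)$. ∎

Say that the state has *type* $(r,x)$ if $z_2=0$, $|e|^2\le r$, and $\widetilde L\le r/x$. The initial state has type $(R^2,x_0)$. From type $(r,x)$ the supervisor uses two operations, each costing one jump.

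- A *run* in mode $q$ flows for time $T/(2m)$ and then resets.
- A *drop* in mode $q$ flows until $\widetilde L\le\frac34r/x$ and then resets.

*Lemma 3.3: (Runs and drops) Let (A1) hold and let the state have type $(r,x)$.*

*(a) A run in mode $q$ leads to type $(12mr\max\{1,a_q/x\},\,A_q)$.*

*(b) A drop in mode $q$ leads to type $(r,\frac43x)$, and its duration $w$ satisfies $Z_q(w)\le2x$.*

*Proof:* (a) Initially $W_q\le r_0:=4r\max\{1,a_q/x\}$. Since $V_q$ is nonincreasing, Lemma 3.2 gives $W_q+A_qV_q/m\le r_0$ at the end of the flow. Hence $|e|^2\le3r_0$ and $\widetilde L\le mr_0/A_q$.

(b) We use the virial inequality of [9, Lemma 2], with friction added. Put $E=r/x$ and $h=\frac12|e|^2$. Since $V_q\le E$, during the drop we have

$$\ddot h+\lambda_q\dot h=|z_2|^2-\gamma_q\langle\nabla L,e\rangle\le\gamma_q(2E-3\widetilde L)\le-\gamma_qE/4.$$

As $\dot h(0)=0$, this gives $0\le h(w)\le r/2-EZ_q(w)/4$. Both claims follow. ∎

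*Theorem 3.4: (Covering law, upper bound) For every bank with $m$ modes and every $N\ge m$, there is a supervisor that measures only time and $\widetilde L$, makes at most $N$ jumps, and on every admissible problem ensures*

$$\widetilde L(z_1(t))\le(Cm)^m\max\Big\{\big(\tfrac34\big)^N\Delta e^{-\mu},\ \frac{R^2}{S}\Big\}\qquad\forall t\ge T.$$

*Proof:* If $S=x_0$, the bound exceeds $\Delta$ and no jump is needed. Otherwise, let $*$ be a mode attaining $S$ in (4), and put $\bar x:=2^{-12}\min\{a_*,\gamma_*T^2\}$.

For the runs, discard the modes with $J_q=\emptyset$ or $A_q\le x_0$. Then discard, one at a time, those whose interval lies in another remaining interval. Number the rest $1,\dots,k$, so that both $a_q$ and $A_q$ increase. With $A_0:=x_0$,

$$\prod_{q=1}^k\frac{\max\{A_{q-1},a_q\}}{A_q}=e^{-\mu}.\tag{5}$$

Moreover, $a_q\le2^{12}\bar x$ for $q\le k$. Indeed, if $\lambda_*T<1$, then $a_q\le S=2^{12}\bar x$. If $\lambda_*T\ge1$, then $A_k=S$ and $J_*\subset J_k$, so $a_q\le a_*=2^{12}\bar x$.

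The supervisor performs runs in modes $1,\dots,k$ in order, keeping track of the type $(r,x)$. Before run $q$, it performs drops in mode $*$ as long as $\frac43x\le\min\{a_q,\bar x\}$. After all runs, it does so as long as $\frac43x\le\bar x$. It stops making drops once it has made $N-m$ of them.

The runs take time at most $T/2$. A drop has $Z_*(w)\le2\bar x<a_*/3$, so (3) gives $\lambda_*w\le1$ and then $w\le\sqrt{6x/\gamma_*}$. From one drop to the next, $x$ grows by a factor of at least $4/3$. The drops therefore take total time at most

$$\frac{\sqrt{6\bar x/\gamma_*}}{1-\sqrt3/2}<0.3\,T.$$

Run $q$ multiplies $r/x$ by $12m\max\{x,a_q\}/A_q$, and by construction $\max\{x,a_q\}=\max\{A_{q-1},a_q\}$. If $N-m$ drops are made, (5) shows that the final type satisfies

$$r/x\le(12m)^m\big(\tfrac34\big)^{N-m}\Delta e^{-\mu}.$$

If fewer are made, each run starts with $x\ge\frac34\min\{a_q,\bar x\}\ge2^{-13}a_q$, and so multiplies $r$ by at most $Cm$. The final $x$ is at least $S$ if $\lambda_*T\ge1$, and at least $\frac34\bar x\ge2^{-13}S$ otherwise. Hence $r/x\le(Cm)^mR^2/S$.

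After the last reset the energy is at most $r/x$, and it does not increase. ∎

When $N=m$ there are no drops. The supervisor is then a timer, and the closed loop needs no values of $L$.

## IV. Performance Limits of Every Supervisor

### A. A Chain That Keeps Its Energy

For $b>0$, define the convex function

$$H_b(d):=\int_0^d\min\Big\{b,\frac{\max\{s,0\}}{8x_0}\Big\}\,ds.$$

If $d\ge8x_0b$, then $H_b'(d)=b$ and $H_b(d)\ge bd/2$. Given positive slopes $b_1,\dots,b_M$ with $b_i\ge4b_{i+1}$, the corresponding *chain* is

$$\Psi(y):=\sum_{i=1}^MH_{b_i}(d_i),\qquad d_i:=16x_0b_i+y_{i-1}-y_i,\qquad y\in\mathbb R^{M+1}.$$

Its gradient is $1/(2x_0)$-Lipschitz. It attains its minimum, zero, at $y_i^*=-16x_0\sum_{l>i}b_l$. Summing geometric series gives

$$|y^*|^2\le2^9x_0^2b_1^2,\qquad\Psi(0)\le2^9x_0b_1^2.\tag{6}$$

Apply any schedule to $\Psi$, starting at rest at $y=0$. Let $\sigma_i$ be the first time in $[0,T]$ at which $d_i=8x_0b_i$, and let $x_i:=X(\sigma_i)$. If there is no such time, set $\sigma_i=x_i=\infty$. Call link $i$ *regular* if $b_{i-1}=4b_i=16b_{i+1}$.

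*Lemma 4.1: (Motion of the chain) For every schedule, the following hold.*

*(a) $x_1\ge x_0$, $\sigma_{i-1}\le\sigma_i$, and $2b_ix_i\ge b_{i-1}x_{i-1}$ for $i\ge2$.*

*(b) If link $i$ is regular and $\sigma_i\le T$, then $Z(\sigma_{i-1},\sigma_i)\ge\frac9{16}x_i$.*

*(c) If $i\le M-2$, $t\le T$, and $\sigma_i\le t<\sigma_{i+1}$, then $\Psi(y(t))\ge\frac18b_ib_{i+2}x_i$.*

*Proof:* Let $f_i:=H_{b_i}'(d_i)\in[0,b_i]$, with $f_0=f_{M+1}=0$. Then $f_i=b_i$ up to time $\sigma_i$, and (2) gives

$$d_i(t)=16x_0b_i+\int_0^tK(t,s)\,(f_{i-1}-2f_i+f_{i+1})(s)\,ds.\tag{7}$$

For $i=1$, this yields $x_1\ge4x_0$. For $i\ge2$, the integrand is nonnegative up to time $\sigma_{i-1}$, so $\sigma_i\ge\sigma_{i-1}$. Since $K$ is nondecreasing in $t$,

$$d_i(t)\ge16x_0b_i+b_{i-1}x_{i-1}-2b_iX(t)\qquad\text{for }t\ge\sigma_{i-1}.\tag{8}$$

Taking $t=\sigma_i$ proves (a).

Up to time $\sigma_i$ we also have $f_{i+1}=b_{i+1}$. So (7) at $t=\sigma_i$ gives

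$$0\ge b_{i-1}\big(x_i-Z(\sigma_{i-1},\sigma_i)\big)-(2b_i-b_{i+1})x_i.$$

For a regular link this is (b), since $1-\frac12+\frac1{16}=\frac9{16}$.

In the setting of (c), (8) gives $d_{i+1}\ge b_ix_i-2b_{i+1}X(t)$, and (7) gives $d_{i+2}\ge\frac12b_{i+1}X(t)$. Hence $d_{i+1}+4d_{i+2}\ge b_ix_i$. Both links are in their affine range, so $\Psi\ge\frac12b_{i+2}(d_{i+1}+d_{i+2})\ge\frac18b_{i+2}b_ix_i$. ∎

By (c), the quantity $b_i^2x_i$ measures the energy held by a regular part of the chain. The next lemma shows that, away from the covered scales, it falls by at most a constant factor between jumps, however many links are passed.

*Lemma 4.2: (Bounded loss at uncovered scales) Let $1\le k<l$, let links $k+1,\dots,l$ be regular, and let $\sigma_l\le T$. Suppose that no jump occurs in $(\sigma_k,\sigma_l)$, and that $[x_k,x_l]$ is disjoint from $[a_q/4,2A_q]$ for each mode with $\lambda_qT\ge1$. Then*

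$$x_l\ge16^{\,l-k-3}x_k.$$

*Proof:* Let $q$ be the mode in use and put $w_i:=\sigma_i-\sigma_k$. By Lemma 4.1(b),

$$Z_q(w_i-w_{i-1})\ge\tfrac9{16}x_i\ge\tfrac9{16}Z_q(w_i),\qquad k<i\le l.\tag{9}$$

We first show that $\lambda_qw_l\le1$. This is clear if $\lambda_qT<1$. Otherwise, (9) and $Z_q(T)\le A_q$ give $x_{k+1}\le2A_q$. The disjointness assumption then forces $x_l<a_q/4$. Hence $Z_q(w_l)<a_q/4<Z_q(1/\lambda_q)$, as required.

Now (3) and (9) give $w_i-w_{i-1}\ge\frac34w_i(1+\lambda_qw_i/2)^{-1/2}$, and therefore

$$w_{i-1}\le\tfrac14w_i(1+\lambda_qw_i)\le\tfrac12w_i.$$

Thus $\sum_i\lambda_qw_i\le2$, and multiplying the first inequalities yields $w_l\ge e^{-2}4^{\,l-k-1}w_{k+1}$. By (3) and (9) again, $x_l\ge\frac13\gamma_qw_l^2$ and $\gamma_qw_{k+1}^2\ge\frac98x_k$. The claim follows because $\frac38e^{-4}>16^{-2}$. ∎

### B. One Objective for All Schedules

*Theorem 4.3: (Covering law, lower bound) For every bank with $m$ modes and every $N\ge m$, there is an admissible problem, with $\nabla L$ globally $(\Delta/R^2)$-Lipschitz, on which every schedule with at most $N$ jumps satisfies*

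$$\widetilde L(z_1(t))\ge\max\Big\{C^{-N}\Delta e^{-\mu},\ \frac{R^2}{256\,S}\Big\}\qquad\forall t\in[0,T].$$

*The objective and its dimension depend on the bank and on $N,R,\Delta,T$, but not on the schedule.*

*Proof:* *Step 1: The uncovered scales.* Remove from $(x_0,\infty)$ the intervals $[a_q/4,2A_q]$ of the modes with $\lambda_qT\ge1$. What remains consists of $p\le m+1$ open intervals $(\alpha_j,\omega_j)$, listed in increasing order. Truncate the last one at $\omega_p:=\alpha_p+T^2$, which exceeds $X(T)$. With $\omega_0:=x_0$,

$$\prod_{j=1}^p\frac{\omega_{j-1}}{\alpha_j}\ge8^{-m}e^{-\mu}.\tag{10}$$

An *allocation* is a tuple $(N_1,\dots,N_p)$ of nonnegative integers with sum $N$. The number of allocations is $P\le2^{N+m}$. A schedule *respects* an allocation if, for each $j$, it makes at most $N_j$ jumps while $X\in(\alpha_j,\omega_j)$. Every schedule with at most $N$ jumps respects some allocation.

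*Step 2: One chain for each allocation.* Define $b_1$ by $x_0b_1^2=2^{-10}\Delta/P$. Link 1 forms group $0$. For $j=1,\dots,p$, let $b'_{j-1}$ be the last slope of group $j-1$. Append group $j$, with slopes $4^{-k}B_j$ for $k=0,\dots,n_j$, where

$$B_j:=\frac{\omega_{j-1}}{4\alpha_j}\,b'_{j-1},\qquad n_j:=\lceil\log_{16}(\omega_j/\alpha_j)\rceil+4N_j+4.$$

Put $\hat x_1:=\omega_0$. If link $i$ has position $k$ in group $j\ge1$, put

$$\hat x_i:=\min\{\omega_j,\ 16^{\,k-4N_j-3}\alpha_j\}.$$

The last two links of group $j$ have $\hat x_i=\omega_j$.

We claim that $x_i\ge\hat x_i$ for every schedule that respects the allocation. This holds for link 1. Assume it holds for group $j-1$. By Lemma 4.1(a), the first link of group $j$ has $x_i\ge2\alpha_j$.

Consider a link $i$ of group $j$ with position $k\le n_j-1$ and $x_i<\omega_j$. The $k$ time intervals $[\sigma_{l-1},\sigma_l)$ leading to it from the first link of the group all have $l$ regular and $X\in(\alpha_j,\omega_j)$. At most $N_j$ of them contain a jump, and on those we use $x_l\ge x_{l-1}$. The others form at most $N_j+1$ blocks of consecutive intervals, and Lemma 4.2 applies to each block. Hence

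$$x_i\ge16^{\,k-N_j-3(N_j+1)}\alpha_j\ge\hat x_i.$$

Position $n_j$ follows from position $n_j-1$ by monotonicity. This proves the claim.

*Step 3: The chain stays high.* For each link $i$ of group $j\ge1$, the definitions give

$$b_i^2\hat x_i\ge16^{-4N_j-5}B_j^2\alpha_j,\qquad B_j^2\alpha_j=\frac{\omega_{j-1}}{16\alpha_j}\,(b'_{j-1})^2\omega_{j-1}.$$

By induction, all the numbers $b_i^2\hat x_i$ and $B_j^2\alpha_j$ are at least

$$U:=x_0b_1^2\prod_{j=1}^p16^{-4N_j-6}\,\frac{\omega_{j-1}}{\alpha_j}.$$

By (10) and $N\ge m$, we have $U\ge C^{-N}\Delta e^{-\mu}$.

Let $t\le T$. If $t<\sigma_1$, then $\Psi\ge4x_0b_1^2\ge U$. Otherwise, let $i$ be the last index with $\sigma_i\le t$. Since $\omega_p>X(T)$, we have $i\le M-2$. There are two cases.

- If links $i$ and $i+2$ are in the same group, then $b_ib_{i+2}x_i\ge U/16$.
- If link $i$ is in group $j$ and link $i+2$ is in group $j+1$, then $b_ix_i\ge b'_j\omega_j=4B_{j+1}\alpha_{j+1}$ and $b_{i+2}\ge B_{j+1}/4$. So $b_ib_{i+2}x_i\ge U$.

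By Lemma 4.1(c), $\Psi\ge U/128$ on $[0,T]$ for every schedule that respects the allocation.

*Step 4: The floor.* Between jumps, $\ddot X=\gamma_q-\lambda_q\dot X$. In a mode with $\lambda_qT\ge1$, we have $\ddot X\le0$ whenever $\dot X\ge S/T$. In the other modes, $\ddot X\le S/T^2$. Jumps do not increase $\dot X$. Hence $\dot X\le2S/T$ on $[0,T]$, and $X(T)\le2S$.

Consider the scalar function $H_b(R/2-y)$ with $b:=R/(32S)$, started at rest at $y=0$. By (2), $y\le R/16$ on $[0,T]$. The argument of $H_b$ thus stays above $R/4\ge8x_0b$, and the value is at least $R^2/(256S)$. The initial value is at most $\Delta/2$, and a minimizer lies at distance $R/2$.

*Step 5: Assembly.* Add this scalar function and the $P$ chains, each in its own coordinates. By (6), the sum has value at most $\Delta$ at the origin and vanishes at a point of norm at most $R$. Its gradient is bounded, so by (2) some closed cube $\Omega$ contains that point and all trajectories up to time $T$.

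Let $L$ be the sum plus $|z_1|_\Omega^2/(4x_0)$. The added term makes $\mathcal A_1$ compact and does not affect these trajectories. The gradient of $L$ is $1/x_0$-Lipschitz. Under any given schedule the summands evolve independently, and the schedule respects the allocation of at least one chain. All summands are nonnegative, so Steps 3 and 4 prove the theorem. ∎

For fixed $N\ge m$, Theorems 3.4 and 4.3 show that the answer to the first part of Problem ($\star$) is $\Delta e^{-\mu}$, up to factors that depend only on $N$.

*Example 4.4:* Consider two modes, as in [1], with unit gravity and $1/T\le\lambda_1\le\lambda_0\le\sqrt\Delta/R$. The intervals are $[\lambda_0^{-2},T/\lambda_0]$ and $[\lambda_1^{-2},T/\lambda_1]$. For each fixed $N\ge2$, the best worst-case gap is therefore of order

$$\max\Big\{\frac{\Delta}{\lambda_0\lambda_1T^2},\ \frac{\Delta\lambda_1}{\lambda_0^2T}\Big\}.$$

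The first term applies when the intervals are disjoint and the second when they overlap. The best choice is $\lambda_0=\sqrt\Delta/R$ and $\lambda_1=\sqrt{\lambda_0/T}$, which gives $\Delta^{1/4}(R/T)^{3/2}$. The supervisor of Theorem 3.4 performs the high-friction run first, which reverses the order used in [1].

## V. Trade-off Between Modes and Jumps

We now choose the bank. All modes constructed in the next two lemmas have unit gravity, so they share the energy $V=\widetilde L+\frac12|z_2|^2$. The first lemma avoids the factor $(Cm)^m$ by switching on energy levels, as in [1]. Its doubly exponential levels resemble the grids used for batched bandits [13].

*Lemma 5.1: (Switching on energy levels) Let Assumption 3.1 hold, let $k\ge1$, and define*

$$c_q:=16^{\,k-q+3}\,u^{2^{-q}}\frac{R^2}{T^2}\quad(0\le q\le k),\qquad\lambda_q:=2^{\,k-q+1}\frac{\sqrt{3c_{q-1}}}{R}\quad(1\le q\le k).$$

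*Start in mode $1$, and switch from mode $q<k$ to mode $q+1$ when $V\le c_q$. Then $V\le c_k$ is reached before time $7T/8$, and $|e|\le4R$ throughout.*

*Proof:* We have $\sqrt{W_q}=|(e,0,0)+v/\lambda_q|$, where $v:=(z_2,z_2/\sqrt2,(3\widetilde L)^{1/2})$ satisfies $|v|^2=3V$. Put $W_0:=|e|^2$. The frictions decrease, and $V\le c_{q-1}$ on entry to mode $q$. At that moment,

$$\sqrt{W_q}\le\sqrt{W_{q-1}}+\sqrt{3c_{q-1}}/\lambda_q=\sqrt{W_{q-1}}+2^{-(k-q+1)}R.$$

By Lemma 3.2, $W_q\le4R^2$ in mode $q$, and so $|e|\le4R$. The time spent in mode $q$ with $V>c_q$ is at most $2\lambda_qR^2/c_q=\sqrt3\,2^{-(k-q+2)}T$. These times sum to less than $\sqrt3\,T/2<7T/8$. ∎

The supervisor of [1] never resets the velocity. The next lemma shows that one additional mode can imitate a reset, uniformly in $L$.

*Lemma 5.2: (Braking) Let (A1) hold and let $\delta>0$. There is $\Lambda$, depending only on $\delta$ and $\Delta$, with the following property. From any state with position $\bar z$ and $V\le\Delta$, the mode $(\Lambda,1)$ reaches $|z_2|\le\delta$ at some time in $[\delta/2,\delta]$. Throughout this interval, $|z_1-\bar z|\le\delta$ and $V\le\widetilde L(\bar z)+\delta$.*

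*Proof:* Since $\int|z_2|^2dt\le\Delta/\Lambda$, the claims on $z_2$ and $z_1$ hold for large $\Lambda$. Define $W$ as in Section III-C, with $z^*$ replaced by $\bar z$ and $\widetilde L$ by $L-L(\bar z)$. The computation in Lemma 3.2 gives $\dot W\le-2(V-\widetilde L(\bar z))/\Lambda$. Also $W(0)\le3\Delta/\Lambda^2$ and $W\ge-3\Delta/\Lambda^2$. Since $V$ is nonincreasing, $V(t)-\widetilde L(\bar z)\le3\Delta/(\Lambda t)$. ∎

*Theorem 5.3: (Modes versus jumps) Let $N\ge m\ge1$ and $u=\Delta T^2/R^2\ge1$.*

*(a) For every bank with $m$ modes, there is an admissible problem on which every schedule with at most $N$ jumps satisfies*

$$\widetilde L(z_1(t))\ge\frac{R^2}{T^2}\max\Big\{\frac1{256},\ C^{-N}u^{2^{-m}}\Big\}\qquad\forall t\le T.$$

*(b) There are a bank with $m$ modes and a supervisor with at most $N$ jumps that, on every admissible problem, ensure*

$$\widetilde L(z_1(t))\le C\,\frac{R^2}{T^2}\max\Big\{1,\ \big(\tfrac34\big)^{(N-m)/2}u^{2^{-m}}\Big\}\qquad\forall t\ge T.$$

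*(c) If $m\ge2$ and $N\ge C(m+2^{-m}\log u)$, the bound $CR^2/T^2$ for $t\ge T$ can be ensured with $m$ modes, at most $N$ switches, and no resets.*

*The supervisors in (b) and (c) use $R,\Delta,T$ and measure time, $\widetilde L$, and $z_2$.*

*Proof:* (a) Use the coordinate $s=\log(T^2/x)$. A nonempty $J_q$ becomes $[s_q,\,s_q+\log(\lambda_qT)]$, where

$$s_q=\log(\lambda_qT/\gamma_q)\ge\log(\lambda_qT)\ge0.\tag{11}$$

This interval lies in $[s_q,2s_q]$. So $\mu$ is the length of a subset of $[0,\log u]$ whose measure under $ds/s$ is at most $m\log2$. Since $1/s$ is decreasing, the longest such set is $[2^{-m}\log u,\log u]$. Hence $\mu\le(1-2^{-m})\log u$. Apply Theorem 4.3 with $S\le T^2$.

(b) Apply Lemma 5.1 with $k=m-1$, and reset when $V\le c_k$. If $m=1$, skip this step. It uses $m-1$ jumps and leaves an admissible problem with data

$$R'=4R,\qquad\Delta'=2^{12}u^{2^{1-m}}R^2/T^2,\qquad T'=T/8.$$

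For these data $u'=4u^{2^{1-m}}$, and $N'=N-m+1$ jumps remain. Let the last mode be $(\nu/T',1)$, with

$$\nu:=\max\big\{1,\ (u'(3/4)^{N'})^{1/2}\big\}.$$

Since $\nu^2\le u'$, this mode alone has cover $\log\nu$ and reach $T'^2/\nu$. Theorem 3.4, applied to this one-mode bank, gives the bound $C\nu R'^2/T'^2$. This proves (b).

(c) By (b), the bound $CR^2/T^2$ is attained with $m-1$ modes and $O(m+2^{-m}\log u)$ jumps. Add the mode of Lemma 5.2. Replace each reset by a switch into this mode and a switch out of it, at the first time after a delay of $\delta/2$ at which $|z_2|\le\delta$. Since all gravities equal one, $V\le\Delta$ throughout.

Each operation of Lemma 3.3 now starts with $|z_2|\le\delta$, and with bounds on $|e|$ and $V$ that are larger by at most $\delta$. The residual velocity adds at most $2\delta/\lambda_q$ to the initial value of $\sqrt{W_q}$ in a run. It adds at most $\delta|e(0)|T$ to the bound on $h$ in a drop. So Lemma 3.3 remains valid after $r$ is enlarged, at each operation, by an amount that tends to zero with $\delta$, uniformly over admissible problems.

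The number of operations is bounded in advance. For small $\delta$, the final bound is therefore at most doubled, and the brakes fit in the time $0.2\,T'$ left unused in the proof of Theorem 3.4. ∎

By (a), a guarantee $DR^2/T^2$ requires $N\log C\ge2^{-m}\log u-\log D$. Together with (b), this shows that for any sufficiently large fixed $D$, the smallest sufficient budget $N\ge m$ is of order

$$m+2^{-m}\log u.$$

Now fix $R$ and $\Delta$ and let $T$ grow. Two heavy balls reach $T^{-3/2}$ with one switch, by Lemma 5.1. They cannot improve this exponent with $o(\log T)$ jumps, and they reach $T^{-2}$ with $O(\log T)$ switches.

*Example 5.4:* The supervisor of [1] may change both parameters, but they are not equally useful. Suppose that all $m$ modes share one friction $\lambda$, and let $\ell:=\log(\lambda T)$. Then $\mu=0$ unless $0\le\ell\le\log u$. In that range, (11) gives

$$\mu\le\min\{m\ell,\ \log u-\ell\}\le\frac m{m+1}\log u,$$

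with equality for $\lambda T=u^{1/(m+1)}$ and $\gamma_q=(\lambda T)^{q-m}$. For fixed $N\ge m$, the best rate with a common friction is thus $T^{-2+2/(m+1)}$. When the frictions may differ, it is $T^{-2+2^{1-m}}$. For two modes, these rates are $T^{-4/3}$ and $T^{-3/2}$.

## VI. Conclusion and Future Work

On convex objectives of arbitrary dimension, the worst-case performance of a bank of heavy balls is governed by the logarithmic length of the scales it covers. Making up for the uncovered scales takes a number of jumps proportional to their logarithmic length, up to terms depending on $m$. This is so even for a supervisor that knows the objective.

The gain per jump is determined here only between two universal constants, and its exact value remains open. The hard objectives have high dimension, so the corresponding law in a fixed dimension $n\ge2$ is also open. Discrete-time implementations and measurement noise are left for future work.
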